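\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\fin}{\hfill$\square$\medskip}
\begin{document}

\noindent{\Large Root-$T$ Asymptotic Normality of Additive Regression Components in Continuous Time without Smoothness}

\vskip 6mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent ABSTRACT

The components of an additive regression observed in continuous time are known to have asymptotically normal estimates at the rate $T^{k/(2k+1)}$, when they have $k$ derivatives and the density of the $d$ covariates has more than $kd$. We apply marginal integration to a least squares fit whose small eigenvalues are raised to a fixed level. When each covariate has a suitably integrable local time, the resulting estimates are asymptotically normal in $L^2$ at the rate $\sqrt T$. This holds in every dimension, with no bandwidth and no smoothness of the components or of the density. We also obtain the rate $\sqrt T$ at a prescribed point. Without local times, the method gives normality at the rate $T^{k/(2k+1)}$, with no asymptotic bias, no smoothness of the density and a weaker mixing condition.

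\section{Introduction}

We observe on $[0,T]$ a measurable process $\Z_t=(\X_t,Y_t)$, $t\in\mathbb R$, with values in $\mathbb R^d\times\mathbb R$, whose marginal law does not depend on $t$. We take $T$ to be an integer and write $f$ for the density of $\X_t$. Given a real Borel function $\psi$, we assume the additive model of Stone \cite{Stone} on a box, rescaled to be $\CC=[0,1]^d$:
\[
m(\uu):=E\big(\psi(Y_t)\mid \X_t=\uu\big)=\mu+\sum_{l=1}^d m_l(u_l),\qquad \uu\in\CC .
\]
Fix densities $q_1,\dots,q_d$ on $[0,1]$. Put $q=\prod_j q_j$ and $q_{-l}=\prod_{j\ne l}q_j$, and let $\uu_{-l}$ be $\uu$ without its $l$-th entry. Marginal integration (Linton and Nielsen \cite{LN}, Newey \cite{Newey}) is the map
\[
\mathcal I_lg(u_l)=\int g(\uu)q_{-l}(\uu_{-l})\,d\uu_{-l}-\int g(\uu)q(\uu)\,d\uu ,
\]
and the components to be estimated are $\eta_l=\mathcal I_lm=m_l-\int m_lq_l$.

Debbarh and Maillot \cite{DM07,DM08} apply $\mathcal I_l$ to a $d$-dimensional kernel estimate with bandwidth $h\asymp T^{-1/(2k+1)}$. The main theorem of \cite{DM08} gives asymptotic normality at the rate $T^{k/(2k+1)}$, after subtraction of an unknown bias. It requires $k$ derivatives of $m$, more than $kd$ derivatives of $f$, and a strong mixing exponent larger than $7/2$. It also requires a condition $(\mathcal V)$, which says that the variance is at least of order $1/(Th)$. That order is typical only of covariates that can stay constant in time (Remark \ref{remV}).

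In discrete time, smoothness conditions that grow with $d$ were removed by backfitting and two-stage methods (Mammen et al.\ \cite{MLN}, Horowitz and Mammen \cite{HM}). See \cite{CFM,Wahl,FGL,KC} for later work. The rates there are nonparametric. In continuous time, irregular paths allow the rate $\sqrt T$ (Castellana and Leadbetter \cite{CL}, Bosq \cite{Bosq}, Shen and Sun \cite{SS}), and a local time then estimates a density without smoothing (Bosq and Davydov \cite{BD}, van der Vaart and van Zanten \cite{VZ}). These results put their conditions on the whole vector $\X_t$, and a nondegenerate diffusion has no local time when $d\ge2$ (see \cite{RS}). We show that, in the additive model, local times of the individual coordinates are enough. We know of no earlier $\sqrt T$ limit theorem for additive components under conditions of this kind.

We keep the map $\mathcal I_l$ and change the estimate to which it is applied. Fix an integer $k\ge1$. Split $[0,1]$ into $N$ intervals of equal length, called cells, and let $\mathcal P_N$ be the space of functions that are polynomials of degree at most $k$ on each cell. We also allow $N=\infty$, with $\mathcal P_\infty=L^2[0,1]$; this means no smoothing at all. Let
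\[
H_N=\Big\{\uu\mapsto\sum_{j=1}^d g_j(u_j):\ g_j\in\mathcal P_N\Big\}.
\]
This is a closed subspace of $L^2(\CC,d\uu)$, whose norm and inner product we denote by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Put $\chi_t=\one_\CC(\X_t)$, and let $S$ send $g\in H_N$ to the path $(\chi_tg(\X_t))_{0\le t\le T}$ in $L^2([0,T],dt/T)$. The empirical Gram operator is $\widehat G=S^*S$. For a constant $\tau>0$, our estimates are
\begin{equation}\label{est}
\widehat m_T=\big(\max(\widehat G,\tau)\big)^{-1}S^*\psi(Y),\qquad \widehat\eta_{l,T}=\mathcal I_l\widehat m_T,\quad 1\le l\le d,
\end{equation}
where the maximum is defined by the spectral theorem. For finite $N$, one solves the normal equations of additive least squares after replacing by $\tau$ each eigenvalue smaller than $\tau$. The case $N=\infty$ is made precise in Section 2.

Theorem \ref{main} is our main result. It gives $\sqrt T$ normality in $L^2$ for components that are merely bounded and measurable. Theorem \ref{point} is a pointwise limit theorem whose rate depends on the path of the $l$-th covariate, and Corollary \ref{cor} specializes it to a setting that contains that of \cite{DM08}. Theorem \ref{refit} gives the rate $\sqrt T$ at a point where $\eta_l$ is only continuous.

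\section{Hypotheses and Notations}

For two $\sigma$-fields, put $\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,B\in\mathcal B}|P(A\cap B)-P(A)P(B)|$, and let
\[
\alpha(t)=\sup_s\alpha\big(\sigma(\Z_v,v\le s),\sigma(\Z_v,v\ge s+t)\big).
\]
Set $\alpha_0=\alpha_1=1$ and $\alpha_n=\alpha(n-1)$ for $n\ge2$. If $\mathcal F_i$ is the completed $\sigma$-field generated by $(\Z_t)_{i-1\le t\le i}$, then $\alpha(\mathcal F_i,\mathcal F_j)\le\alpha_{|i-j|}$. The following four hypotheses are in force throughout.

\medskip
\noindent(C.1) $\psi$ and $m$ are bounded.\\
(F.1) $f$ is bounded on $\CC$, and $f\ge c$ on $\CC$ for some $c>\tau$.\\
(Q.1) $q_1,\dots,q_d$ are bounded.\\
(A.1) $\sum_n\alpha_n<\infty$.
\medskip

\noindent The choice of $\tau$ from the data is discussed in Remark \ref{remtau}. For a random variable $U\ge0$, write $Q_U(u)=\inf\{y\ge0:P(U>y)\le u\}$. In pointwise statements, $l$ and $x\in[0,1]$ are fixed, $N$ is finite, $I$ is the cell containing $x$, and
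\[
W_i=1+N\int_{i-1}^i\chi_t\one_I(X_{t,l})\,dt,\qquad Q_N=\sup_iQ_{W_i}.
\]
By (F.1), $EW_i$ is bounded uniformly in $i$ and $N$. The next hypotheses are used only where they are mentioned.

\medskip
\noindent(S.1) The process $(\Z_t)$ is strictly stationary.

\smallskip
\noindent(L.1) Almost surely, each measure $B\mapsto\int_{i-1}^i\chi_t\one_B(X_{t,j})dt$ has a density $L_{i,j}\in L^2[0,1]$, and the variables $\Lambda_i=\sum_{j=1}^d\|L_{i,j}\|$ satisfy $\sum_{n\ge0}\int_0^{\alpha_n}\sup_iQ_{\Lambda_i}^2(u)\,du<\infty$.

\smallskip
\noindent(L.2) $\sum_{n\ge0}\int_0^{\alpha_n}\sup_NQ_N^2(u)\,du<\infty$.

\smallskip
\noindent(D.1) There is a Borel set $\Gamma\subset\mathbb R^2$, with Lebesgue measure $|\Gamma\cap[0,T]^2|=\OO(T)$, such that the pairs $(\X_s,\X_t)$, $(s,t)\notin\Gamma$, have uniformly bounded densities on $\CC^2$.
\medskip

The series in (L.1) and (L.2) have the form introduced by Doukhan et al.\ \cite{DMR}. They converge if, for some $p>2$, the $\Lambda_i$ (respectively the $W_i$) are bounded in $L^p$ and $\sum_n\alpha_n^{1-2/p}<\infty$.

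For example, suppose that a coordinate is an It\^o process, $dX_{t,j}=b_tdt+\varsigma_tdB_t$, with $|\varsigma_t|\ge\varsigma>0$ and $\sup_tE(|b_t|^p+|\varsigma_t|^p)<\infty$. Tanaka's formula, the Burkholder--Davis--Gundy inequality and the occupation formula give $\sup_{i,y}EL_{i,j}(y)^p<\infty$. By Minkowski's inequality, the $W_i$ are then bounded in $L^p$ if the $l$-th coordinate is of this form, and the $\Lambda_i$ are if all coordinates are. So (L.1) and (L.2) hold in any dimension for a uniformly elliptic diffusion whose coefficients have moments of all orders, as soon as $\alpha(t)=\OO(t^{-b})$ for some $b>1$.

For $g\in L^2(\CC)$, put $g^{[j]}(u_j)=\int g\,d\uu_{-j}$. Let $\pi$ and $\Pi$ be the orthogonal projections on $\mathcal P_N$ and $H_N$. Then
\begin{equation}\label{Pi}
\Pi g=\sum_{j=1}^d\pi g^{[j]}-(d-1)\int g,\qquad(\Pi g)^{[j]}=\pi g^{[j]}.
\end{equation}
The letter $C$ denotes constants that do not depend on $T$ or $N$. For finite $N$, the kernel $K_N$ of $\pi$ satisfies $|K_N(x,\cdot)|\le CN\one_I$. Hence $\pi$ and $\Pi$ are bounded for the supremum norm, uniformly in $N\le\infty$, and $\|g\|_\infty\le C\sqrt N\|g\|$ on $H_N$.

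Under (L.1), additive functions are always evaluated through additive versions, and the choice of version does not affect integrals along the path. By (\ref{Pi}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{occ}
\int_{i-1}^i\chi_t|g(\X_t)|\,dt\le C\Lambda_i\|g\|,\qquad g\in H_\infty .
\end{equation}
We use $N=\infty$ only under (L.1). In that case we first define $S$ on the bounded elements of $H_\infty$. By (\ref{occ}), the domain of $S^*$ contains every bounded function of $t$. Thus $S$ is closable, and we replace it by its closure. By von Neumann's theorem, $\widehat G=S^*S$ is self-adjoint and nonnegative, and its domain contains the bounded elements of $H_\infty$. Additive polynomials form a core for $S$. So $(1+\widehat G)^{-1}$ is the strong limit of its finite-dimensional Galerkin approximations, and the functions of $\widehat G$ used below are measurable.

We need the following quantities:
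\begin{gather*}
Gg=\Pi(fg)\quad(g\in H_N),\qquad \Delta=\widehat G-G,\qquad m^{(N)}=G^{-1}\Pi(fm),\\
\varepsilon(\uu,y)=\psi(y)-m(\uu),\qquad\varepsilon_t=\varepsilon(\Z_t),\qquad B_N=\max_j\sup_{[0,1]}|m_j-\pi m_j|,\\
a(\uu)=K_N(x,u_l)-\pi q_l(u_l),\qquad w=G^{-1}a,\qquad \sigma_T^2=\frac1T\Var\int_0^T\chi_tw(\X_t)\varepsilon_t\,dt,\\
v_T=\frac1T\sum_{i,j=1}^T\min\Big\{E(W_iW_j),\ \int_0^{\alpha_{|i-j|}}Q_N^2(u)\,du\Big\}.
\end{gather*}
The operator $G$ is bounded and self-adjoint, with $G\ge c$. The function $a$ represents marginal integration: $\langle a,g\rangle=\mathcal I_lg(x)$ for $g\in H_N$. We put $D_N=1$ when (L.1) is assumed, and $D_N=N$ otherwise. Finally, for a bounded Borel function $\phi$ on $\CC\times\mathbb R$, we define random elements of $H_N$ by
\[
\langle J_i(\phi),g\rangle=\int_{i-1}^i\chi_t\phi(\Z_t)g(\X_t)\,dt,\qquad J(\phi)=\frac1T\sum_{i=1}^TJ_i(\phi),\qquad\bar J(\phi)=J(\phi)-EJ(\phi).
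\]
Thus $S^*\psi(Y)=J(\psi)$, and $\Delta g=\bar J(g)$ for bounded $g\in H_N$.

\section{Results}

Series and backfitting estimates are usually studied by showing that an empirical operator converges in operator norm. Under our hypotheses this can fail, and the spectrum of $\widehat G$ may contain $0$ for every $T$ (Remark \ref{remspec}). We therefore control $\Delta$ only on fixed vectors, and then show that this is enough for the estimate (\ref{est}).

We use two results of Merlev\`ede et al.\ \cite{MPU} on variables with values in a separable Hilbert space. First, with an absolute constant $C$,
\begin{equation}\label{cov}
|E\langle U,U'\rangle-\langle EU,EU'\rangle|\le C\int_0^{\alpha(\sigma(U),\sigma(U'))}Q_{\|U\|}(u)Q_{\|U'\|}(u)\,du .
\end{equation}
Second, let $(U_i)$ be centred and strictly stationary, with strong mixing coefficients at most $\alpha_n$ and $\sum_{n\ge0}\int_0^{\alpha_n}Q^2_{\|U_0\|}<\infty$. Then $T^{-1/2}\sum_{i=1}^TU_i$ converges in law to a centred Gaussian element, whose variance in the direction $g$ is $\sum_{i\in\mathbb Z}\Cov(\langle U_0,g\rangle,\langle U_i,g\rangle)$.

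\begin{lemma}\label{lvar}
Let $\phi$ be a bounded Borel function.

(a) $E\|\bar J(\phi)\|^2\le C\|\phi\|_\infty^2D_N/T$.

(b) If $N<\infty$ and $|\phi(\uu,y)|\le1+N\one_I(u_l)$, then $E\|\bar J(\phi)\|^2\le CNv_T/T$.

(c) Under (S.1) and (L.1), with $N=\infty$, $\sqrt T\bar J(\phi)$ converges in law in $H_\infty$ to a centred Gaussian element.
\end{lemma}
{\bf Proof:} For finite $N$ we have $\|J_i(\phi)\|\le C\sqrt N\int_{i-1}^i\chi_t|\phi(\Z_t)|dt$. Under (L.1) we have $\|J_i(\phi)\|\le C\|\phi\|_\infty\Lambda_i$, by (\ref{occ}). Hence (a) follows from (\ref{cov}), and (c) from the limit theorem just recalled. In case (b), $\|J_i(\phi)\|\le C\sqrt NW_i$. Since $EW_iEW_j\le C\le CE(W_iW_j)$, the left side of (\ref{cov}) for the pair $J_i(\phi),J_j(\phi)$ is at most $CNE(W_iW_j)$. By (\ref{cov}) it is also at most $CN\int_0^{\alpha_{|i-j|}}Q_N^2$. Summing over $i,j$ gives (b). \fin

The next lemma uses an idea familiar from backfitting \cite{MLN}: the interaction between two different coordinates maps integrable functions to bounded ones. See also Huang \cite{Huang} for supremum norm bounds on spline projections.

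\begin{lemma}\label{lG}
For all $n\ge1$ and all bounded $g\in H_N$, with $C$ independent of $n$ and $g$,
\begin{align}
\|G^{-n}g\|_\infty&\le Cnc^{-n}\|g\|_\infty&&(N\le\infty),\label{G1}\\
|G^{-n}a(\uu)|&\le Cn^2c^{-n}\big(1+N\one_I(u_l)\big)&&(N<\infty).\label{G2}
\end{align}
\end{lemma}
{\bf Proof:} On $\mathcal P_N$ define $M_je=\pi(f^{[j]}e)$. Put $|e|_*=\max_{I'}(N\int_{I'}e^2)^{1/2}$, the maximum being over the cells; for $N=\infty$, let $|e|_*$ be the essential supremum of $|e|$. Then $|e|_*\le\|e\|_\infty\le C|e|_*$. The operator $M_j$ acts on each cell separately (it is a multiplication if $N=\infty$), and $M_j\ge c$. Therefore $|M_j^{-1}e|_*\le c^{-1}|e|_*$.

\noindent{\it Proof of (\ref{G1}):} For $g\in H_N$, the function $g-g^{[j]}$ does not depend on $u_j$. So $(f(g-g^{[j]}))^{[j]}$ is bounded by $C\|g\|$, and (\ref{Pi}) gives
\[
\|(Gg)^{[j]}-M_jg^{[j]}\|_\infty\le C\|g\|.
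\]
Apply this to $g_n=G^{-n}g$, which satisfies $\|g_n\|\le c^{-n}\|g\|$. We get
\[
|g_n^{[j]}|_*\le c^{-1}|g_{n-1}^{[j]}|_*+Cc^{-n}\|g\|.
\]
By induction $|g_n^{[j]}|_*\le(1+Cn)c^{-n}\|g\|_\infty$, and (\ref{G1}) follows from (\ref{Pi}).

\noindent{\it Proof of (\ref{G2}):} The term $\pi q_l$ is covered by (\ref{G1}). Let $e_n=M_l^{-n}K_N(x,\cdot)$, regarded as a function of $u_l$. It is supported by $I$ and bounded by $CNc^{-n}$, so $\int|e_n|\le Cc^{-n}$. Formula (\ref{Pi}) now gives $Ge_n=e_{n-1}+r_n$, with $r_n\in H_N$ and $\|r_n\|_\infty\le Cc^{-n}$. By induction,
\[
G^{-n}e_0=e_n-\sum_{i=1}^nG^{-(n-i+1)}r_i .
\]
By (\ref{G1}), the last sum is bounded by $Cn^2c^{-n}$. \fin

Fix $\rho$ with $\tau\le\rho<c$, and set
\[
F=\big(\max(\widehat G,\tau)\big)^{-1},\qquad R=(1-\widehat G/\tau)_+,\qquad\Theta=\one_{[0,\rho]}(\widehat G).
\]
These operators are self-adjoint, with $\|F\|\le1/\tau$, $\|R\|\le1$ and $R=\Theta R\Theta$. Moreover $F\widehat G=1-R$ on the domain of $\widehat G$. For bounded $g\in H_N$, put
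\[
\delta(g)=\sum_{n\ge1}\rho^{n-1}\|\Delta G^{-n}g\|.
\]
The first inequality below comes from the spectral gap argument of Davis and Kahan \cite{DK}, applied to one vector at a time.

\begin{lemma}\label{lfloor}
For bounded $g\in H_N$,
\begin{gather}
\|\Theta g\|\le\sum_{n\ge1}\rho^{n-1}\|\Theta\Delta G^{-n}g\|\le\delta(g),\label{f1}\\
\|(F-G^{-1})g\|\le\delta(g)/\tau,\label{f2}\\
E\delta(g)^2\le C\|g\|_\infty^2D_N/T,\qquad E\delta(a)^2\le CNv_T/T\quad(N<\infty\text{ in the latter}).\label{f3}
\end{gather}
\end{lemma}
{\bf Proof:} Put $g'=G^{-1}g$, which is bounded by Lemma \ref{lG}. Then $g=\widehat Gg'-\Delta g'$, and so
\[
\|\Theta g\|\le\rho\|\Theta g'\|+\|\Theta\Delta g'\|.
\]
Iterating gives (\ref{f1}), because $\rho^n\|G^{-n}g\|\le(\rho/c)^n\|g\|\to0$. Next, $Fg-g'=-Rg'-F\Delta g'$. By (\ref{f1}), its norm is at most $\delta(g')+\|\Delta g'\|/\tau$. Since $\delta(g)=\|\Delta g'\|+\rho\delta(g')$ and $\rho\ge\tau$, this proves (\ref{f2}). Finally, $\Delta G^{-n}g=\bar J(G^{-n}g)$ and $\sum_nn^2(\rho/c)^n<\infty$. So (\ref{f3}) follows from Minkowski's inequality and Lemmas \ref{lvar} and \ref{lG}. \fin

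Let $\xi=J(\psi-m^{(N)})$. It is centred, since $E\xi=\Pi(f(m-m^{(N)}))=0$. As $J(\psi)=\xi+\widehat Gm^{(N)}$, we have
\begin{equation}\label{dec}
\widehat m_T-m^{(N)}=F\xi-Rm^{(N)}.
\end{equation}

\begin{theorem}\label{mise}
For $1\le l\le d$,
\[
E\int_0^1(\widehat\eta_{l,T}-\eta_l)^2\le C\Big(\frac{D_N}T+\|m-\Pi m\|^2\Big).
\]
The bound is $\OO(T^{-2k/(2k+1)})$ if $m$ is of class $C^k$ and $N\asymp T^{1/(2k+1)}$. It is $\OO(1/T)$, with no smoothness condition, if (L.1) holds and $N=\infty$.
\end{theorem}
{\bf Proof:} By (\ref{dec}) and (\ref{f1}), $\|\widehat m_T-m^{(N)}\|\le\|\xi\|/\tau+\delta(m^{(N)})$. By (\ref{G1}), $\|m^{(N)}\|_\infty\le C$. So Lemma \ref{lvar}(a) and (\ref{f3}) give
\begin{equation}\label{glob}
E\big(\|\xi\|/\tau+\delta(m^{(N)})\big)^2\le CD_N/T .
\end{equation}
The function $m^{(N)}$ is the projection of $m$ on $H_N$ in $L^2(\CC,f\,d\uu)$, so $\|m-m^{(N)}\|\le C\|m-\Pi m\|$. It remains to note that $\mathcal I_l$ is bounded from $L^2(\CC)$ to $L^2[0,1]$. \fin

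\begin{theorem}\label{main}
Assume (S.1) and (L.1), and take $N=\infty$. Then $\sqrt T(\widehat m_T-m)$ converges in law in $H_\infty$ to a centred Gaussian element $\mathcal Z$, and
\[
\sqrt T\,\big(\widehat\eta_{1,T}-\eta_1,\dots,\widehat\eta_{d,T}-\eta_d\big)\stackrel{\mathcal L}{\longrightarrow}(\mathcal I_1\mathcal Z,\dots,\mathcal I_d\mathcal Z)\quad\text{in }\big(L^2[0,1]\big)^d .
\]
The law of $\mathcal Z$ is determined by the following formula, in which $g\in H_\infty$ is bounded:
\[
\Var\langle\mathcal Z,g\rangle=\int_{\mathbb R}E\big[\chi_0\chi_t\,\varepsilon_0\varepsilon_t\,G^{-1}g(\X_0)\,G^{-1}g(\X_t)\big]\,dt .
\]
\end{theorem}
{\bf Proof:} Here $m^{(N)}=m$ and $\xi=\bar J(\varepsilon)$. By Lemma \ref{lvar}(c), $\sqrt TG^{-1}\xi$ converges in law to a centred Gaussian element. Summing the covariances of the variables $\langle J_i(\varepsilon),G^{-1}g\rangle$ gives the stated variance. In view of (\ref{dec}) and the continuity of $\mathcal I_l$, the theorem reduces to the two statements
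\begin{gather}
\sqrt T\,\|(F-G^{-1})\xi\|\to0\quad\text{in probability},\label{m1}\\
\sqrt T\,\|\Theta m\|\to0\quad\text{in probability}.\label{m2}
\end{gather}
Both rest on the following observation. Let $A_T$ be random operators with $\|A_T\|\le C$, such that $A_Tg\to0$ in probability for every bounded $g\in H_\infty$. Let $(\zeta_T)$ be a tight sequence in $H_\infty$, with any dependence on $A_T$. Then $A_T\zeta_T\to0$ in probability.

To see this, fix $\epsilon>0$. Bounded functions are dense, so there are bounded $g_1,\dots,g_r$ such that, for every $T$, $\min_i\|\zeta_T-g_i\|\le\epsilon$ with probability at least $1-\epsilon$. On that event, $\|A_T\zeta_T\|\le C\epsilon+\max_i\|A_Tg_i\|$.

By Lemma \ref{lfloor}, the observation applies to $A_T=F-G^{-1}$ and to $A_T=\Theta$.

\noindent{\it Proof of (\ref{m1}):} Take $A_T=F-G^{-1}$ and $\zeta_T=\sqrt T\xi$.

\noindent{\it Proof of (\ref{m2}):} By (\ref{f1}),
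\[
\sqrt T\|\Theta m\|\le\sum_{n\ge1}\rho^{n-1}\big\|\Theta\sqrt T\bar J(G^{-n}m)\big\| .
\]
For fixed $n$, the sequence $\sqrt T\bar J(G^{-n}m)$ is tight, by (\ref{G1}) and Lemma \ref{lvar}(c). So the $n$-th term tends to $0$ in probability. By Lemma \ref{lvar}(a), its $L^2(P)$ norm is at most $Cn(\rho/c)^n$, uniformly in $T$. Hence each term tends to $0$ in $L^1(P)$, and so does the sum, by dominated convergence. \fin

We turn to a fixed point $x$, with $N=N_T$ finite. We write $\Sigma_T\approx\NN(0,s_T^2)$ when $(s_T)$ is bounded and $Ee^{it\Sigma_T}-e^{-t^2s_T^2/2}\to0$ for every real $t$. Equivalently, $(s_T)$ is bounded and $\Sigma_T$ converges in law to $\NN(0,s^2)$ along every subsequence on which $s_T\to s$. If $\liminf s_T>0$, this gives $\Sigma_T/s_T\to\NN(0,1)$ in law.

The rate will be $\sqrt{T/V_T}$, where the sequence $V_T\ge1$ satisfies one of two conditions.

\medskip
\noindent(V.1) $v_T=\OO(V_T)$ and, for some $b>1$, $\alpha(t)=o(t^{-b})$ and $N^2/V_T=\OO(T^{(b-1)/(b+1)})$.\\
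(V.2) (L.2) holds and $V_T=1$.
\medskip

\noindent Under (V.2) we also have $v_T=\OO(V_T)$, whatever the sequence $N_T$.

\begin{lemma}\label{lclt}
Assume (V.1) or (V.2). Let $U_i=U_{T,i}$ be real, centred and $\mathcal F_i$-measurable, with $|U_i|\le CW_i$. Then $\Sigma_T=(TV_T)^{-1/2}\sum_{i=1}^TU_i$ satisfies $\Sigma_T\approx\NN(0,\Var\,\Sigma_T)$.
\end{lemma}
{\bf Proof:} Put $z_i=U_i/\sqrt{TV_T}$. As in Lemma \ref{lvar}(b),
\begin{equation}\label{abs}
\sum_{i,j}|\Cov(z_i,z_j)|\le Cv_T/V_T\le C .
\end{equation}
Suppose first that, for some $p=p_T\to\infty$,
\begin{equation}\label{small}
|z_i|\le C/p\qquad\text{and}\qquad Tp^{-2}\sum_{n\ge\epsilon p}\alpha_n\to0\quad\text{for every }\epsilon>0 .
\end{equation}
We use Bernstein's blocks. Choose integers $\kappa\to\infty$ so slowly that $r=\lceil p/\kappa^2\rceil\to\infty$ and
\[
\theta_T:=\kappa^3Tp^{-2}\sum_{n\ge r/2}\alpha_n\to0 .
\]
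Cut $\{1,\dots,T\}$ into consecutive strings of length $r$, the last one possibly shorter, and group the strings by their rank modulo $\kappa$. By (\ref{abs}), one of the $\kappa$ groups has a sum with variance at most $C/\kappa$. Delete that group.

There remain at most $T/(\kappa r)+2$ blocks, separated by gaps of length $r$. Each block sum is bounded by $C\kappa r/p\to0$. The covariances between different blocks add up to at most $CTp^{-2}\sum_{n>r}\alpha_n\to0$. So the variances of the block sums add up to $\Var\,\Sigma_T+o(1)$.

By the inequality of Volkonskii and Rozanov \cite{VR}, the characteristic function of the total differs from the product of those of the block sums by at most $16(T/(\kappa r)+2)\alpha_r$. Since $\alpha_r\le(2/r)\sum_{n\ge r/2}\alpha_n$, this is $\OO(\theta_T+\alpha_r)$. The block sums are centred and uniformly small, so a Taylor expansion shows that the product is $\exp(-t^2\Var\,\Sigma_T/2)+o(1)$. This proves the lemma under (\ref{small}).

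Under (V.1), $|z_i|\le CN/\sqrt{TV_T}$, and (\ref{small}) holds with $p=T^{1/(b+1)}$.

Under (V.2), fix $K$ and replace $U_i$ by $U_i\one_{\{W_i\le K\}}$ minus its mean. The new array satisfies (\ref{abs}), and it satisfies (\ref{small}) with $p=\sqrt T$. Since $P(W_i>K)\le C/K$, inequality (\ref{cov}) bounds the variance of the change in $\Sigma_T$ by
\[
C\sum_{n\ge0}\int_0^{\min(\alpha_n,C/K)}\sup_NQ_N^2(u)\,du .
\]
This bound does not depend on $T$, and it tends to $0$ as $K\to\infty$. \fin

\begin{theorem}\label{point}
Assume (V.1) or (V.2), together with $ND_N=o(T)$ and $B_N=o(\sqrt{V_T/T})$. Then
\[
\sqrt{T/V_T}\,\big(\widehat\eta_{l,T}(x)-\eta_l(x)\big)\approx\NN\big(0,\sigma_T^2/V_T\big).
\]
\end{theorem}
{\bf Proof:} Since $\widehat\eta_{l,T}(x)=\langle a,\widehat m_T\rangle$, we can write
\[
\widehat\eta_{l,T}(x)-\eta_l(x)=\frac1T\int_0^T\chi_tw(\X_t)\varepsilon_t\,dt+R_1+R_2,
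\]
where
\[
R_1=\langle a,\widehat m_T-m^{(N)}\rangle-\langle w,\xi\rangle,\qquad R_2=\langle w,J(m-m^{(N)})\rangle-\mathcal I_l(m-m^{(N)})(x).
\]
By (\ref{G2}), Lemma \ref{lclt} applies to $U_i=\int_{i-1}^i\chi_tw(\X_t)\varepsilon_tdt$. The theorem then follows from the bounds
\begin{gather}
E|R_1|\le C\sqrt{ND_Nv_T}\,/\,T,\label{p1}\\
E|R_2|\le CB_N,\label{p2}
\end{gather}
both of which are $o(\sqrt{V_T/T})$.

\noindent{\it Proof of (\ref{p1}):} By (\ref{dec}), $R_1=\langle(F-G^{-1})a,\xi\rangle-\langle\Theta a,R\Theta m^{(N)}\rangle$. Lemma \ref{lfloor} gives
\[
|R_1|\le\delta(a)\big(\|\xi\|/\tau+\delta(m^{(N)})\big).
\]
Now apply the Cauchy--Schwarz inequality with (\ref{f3}) and (\ref{glob}).

\noindent{\it Proof of (\ref{p2}):} We have $m-m^{(N)}=(m-\Pi m)-G^{-1}\Pi(f(m-\Pi m))$. By (\ref{G1}), this function is bounded by $CB_N$ everywhere on $\CC$. By (\ref{G2}), $E\chi_t|w(\X_t)|\le C$. These two facts give (\ref{p2}). \fin

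\begin{corollary}\label{cor}
(i) Assume that $m$ is of class $C^k$, that (D.1) holds and that $\alpha(t)=o(t^{-2})$. If $N\asymp T^{1/(2k+1)}$, then for every $l$ and every $x\in[0,1]$,
\[
\sqrt{T/N}\,\big(\widehat\eta_{l,T}(x)-\eta_l(x)\big)\approx\NN(0,\sigma_T^2/N).
\]
(ii) Assume (L.2), and let the components be H\"older of order $s\in(1,k+1]$. If $N\asymp T^\gamma$ with $1/(2s)<\gamma<1/2$, then
\[
\sqrt T\,\big(\widehat\eta_{l,T}(x)-\eta_l(x)\big)\approx\NN(0,\sigma_T^2).
\]
If (L.1) also holds, this is true for $s\in(1/2,k+1]$ and $1/(2s)<\gamma<1$.
\end{corollary}
{\bf Proof:} (i) By (D.1) and (F.1), $E(W_iW_j)\le C+CN|\Gamma\cap([i-1,i]\times[j-1,j])|$. Since $Q_N\le1+N$, it follows that $v_T\le CN+C\sum_n\min(1,N^2\alpha_n)$. Splitting the sum at $n=\epsilon N$, with $\epsilon>0$ arbitrary, shows that
\begin{equation}\label{oN}
\sum_n\min(1,N^2\alpha_n)=o(N).
\end{equation}
As $N=\OO(T^{1/3})$, condition (V.1) holds with $V_T=N$ and $b=2$, and $N^2=o(T)$. Taylor's formula and the uniform continuity of the $k$-th derivatives give $B_N=o(N^{-k})=o(\sqrt{N/T})$.

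(ii) Here (V.2) holds, $B_N=\OO(N^{-s})=o(T^{-1/2})$ and $ND_N=o(T)$. \fin

The hypotheses of part (i) follow from those of \cite{DM08}, and the rate is the same. No regularity of $f$ is used, no bias is subtracted, and the mixing exponent drops from above $7/2$ to $2$. A lower bound on the variance is needed only to divide by $\sigma_T$. The estimate and its variance are not those of \cite{DM08}. In the first statement of part (ii), only the $l$-th covariate has to be irregular; the others may have smooth or piecewise constant paths.

Under absolute regularity, smoothness can be removed from the pointwise result as well. We use the following condition.

\medskip
\noindent(A.2) The total variation distance between the joint law of $\big((\Z_v)_{v\le0},(\Z_v)_{v\ge t}\big)$ and the product of its two marginals tends to $0$ as $t\to\infty$.
\medskip

\noindent We perform one backfitting step, as in Linton \cite{Linton}, on a second stretch of the path. Compute $\widehat m_T$ and $\widehat\eta_{l,T}$ from $[0,T]$ in the space $H_\infty$. Let $T'=T+\lceil\sqrt T\rceil$. For a finite $N=N_T$, with $I$ the cell containing $x$, put
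\[
\nu(\phi)=\frac NT\int_{T'}^{T'+T}\chi_t\one_I(X_{t,l})\phi(\Z_t)\,dt,\qquad
\check\eta_{l,T}(x)=\frac{\nu(\psi-\widehat m_T+\widehat\eta_{l,T})}{\nu(1)},
\]
with $0/0=0$. The total observation time is $(2+o(1))T$.

\begin{theorem}\label{refit}
Assume (S.1), (L.1), (L.2) and (A.2). Let $\eta_l$ be continuous at $x$, and let $N$ be any sequence such that $\sup_I|\eta_l-\eta_l(x)|=o(T^{-1/2})$. Then
\[
\sqrt T\big(\check\eta_{l,T}(x)-\eta_l(x)\big)\approx\NN(0,s_T^2),\qquad
s_T^2=\frac{T\,\Var\,\nu(\varepsilon)+\Var\langle\varphi_T,\mathcal Z-\mathcal I_l\mathcal Z\rangle}{(E\nu(1))^2},
\]
where $\varphi_T(\uu_{-l})=N\int_If(\uu)\,du_l$.
\end{theorem}
There is no upper limit on $N$. The choice $N=2^T$ works whenever $\eta_l$ is H\"older at $x$ of any positive order, and the other components need only be bounded and measurable.

\medskip
\noindent{\bf Proof:} Let $H'$ be the closed subspace of $H_\infty$ formed by the functions that do not depend on $u_l$. The element $\zeta_T=\sqrt T\{(\widehat m_T-\widehat\eta_{l,T})-(m-\eta_l)\}$ lies in $H'$. By Theorem \ref{main}, it converges in law to $\mathcal Z-\mathcal I_l\mathcal Z$. We have $c\le E\nu(1)\le C$. As in (\ref{abs}), $\Var\,\nu(\phi)\le C\|\phi\|_\infty^2/T$ for bounded $\phi$. Hence $\nu(1)-E\nu(1)\to0$ in probability, and
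\begin{equation}\label{r1}
\sqrt T\big(\check\eta_{l,T}(x)-\eta_l(x)\big)=\frac{\sqrt T\nu(\varepsilon)-\nu(\zeta_T)}{\nu(1)}+o_P(1).
\end{equation}
By (\ref{occ}), $\nu$ defines a random continuous linear form on $H_\infty$. By (A.2), we may treat $\zeta_T$ as independent of this form and of $\nu(\varepsilon)$, at the cost of $o(1)$ in total variation.

For fixed $g\in H'$, we have $E\nu(g)=\langle\varphi_T,g\rangle$ and $E|\nu(g)|\le C\|g\|$. So the functions $g\mapsto E|\nu(g)-\langle\varphi_T,g\rangle|$ are uniformly Lipschitz on $H'$. They tend to $0$ at each bounded $g$, and therefore uniformly on compact sets. By tightness and independence, $\nu(\zeta_T)-\langle\varphi_T,\zeta_T\rangle\to0$ in probability.

Lemma \ref{lclt} gives $\sqrt T\nu(\varepsilon)\approx\NN(0,T\,\Var\,\nu(\varepsilon))$. Any subsequence has a further subsequence along which $T\,\Var\,\nu(\varepsilon)$ and $E\nu(1)$ converge and the bounded sequence $\varphi_T$ converges weakly in $L^2(\CC)$ to some $\varphi$. Along it, $\langle\varphi_T-\varphi,\zeta_T\rangle\to0$ in probability, by tightness. The two terms in the numerator of (\ref{r1}) thus converge jointly to independent centred normal variables. The limit of (\ref{r1}) is then $\NN(0,\lim s_T^2)$. \fin

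\begin{remark}\label{remV}\rm
The variance order $1/(Th)$ in condition $(\mathcal V)$ of \cite{DM08} is exceptional in continuous time. Assume (S.1), $\alpha(t)=o(t^{-2})$, and (D.1) with $\Gamma=\{|t-s|\le t_0\}$. Assume also that $P(X_{t,l}=X_{0,l})=0$ for almost every $t$. Let $f_l$ be the density of $X_{0,l}$, and put
\[
\lambda_\epsilon(y)=f_l(y)\int_0^{t_0}P\big(|X_{t,l}-y|\le\epsilon\mid X_{0,l}=y\big)\,dt .
\]
By (\ref{oN}), $v_T/N\le o(1)+CN\int_I\lambda_\epsilon$ once $N\ge1/\epsilon$. The functions $\lambda_\epsilon$ decrease to $0$ almost everywhere as $\epsilon\downarrow0$. By Lebesgue's differentiation theorem, $v_T=o(N)$ as $N\to\infty$, for almost every $x$. The same computation, with $I$ replaced by the support of the kernel, shows that the leading kernel term in \cite{DM08} has variance $o(1/(Th))$.
\end{remark}

\begin{remark}\rm
The limits at the rate $\sqrt T$ are not degenerate in general. Assume (S.1) and (L.2), take $k\ge2$, and let $\X$ have continuous paths. Let $(\varepsilon_t)$ be independent of $\X$, with covariance $e^{-|t|}$. Put $\omega_t=\chi_tw(\X_t)$. The Fourier transform of $(1-|t|/T)_+e^{-|t|}$ at $\lambda$ is at least a constant times $(1+\lambda^2)^{-1}$. By Bochner's theorem, for each $r\in(0,1)$ there is $c_r>0$, independent of $T$ and $N$, such that
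\[
\sigma_T^2\ge c_rE\bar\omega^2,\qquad\text{where }\bar\omega=\frac1r\int_0^r\omega_t\,dt .
\]
Let $g$ be bounded and continuous on $\mathbb R^d$, and equal to $(u_l-x)^2$ on $\CC$. Then $E\omega_tg(\X_t)=\langle a,g\rangle=-\int(u-x)^2q_l(u)du$, a nonzero constant. By stationarity, $E\bar\omega g(\X_0)$ differs from it by at most $CE(W_1\Omega_r)$, where $\Omega_r$ is the modulus of continuity of $t\mapsto g(\X_t)$ on $[-1,1]$. Since $EW_1^2\le C$, this error tends to $0$ with $r$, uniformly in $N$. Hence $\liminf\sigma_T^2>0$. The same argument, with $\omega_t=N\chi_t\one_I(X_{t,l})$ and $g=1$, gives $\liminf s_T^2>0$ in Theorem \ref{refit}.
\end{remark}

\begin{remark}\label{remspec}\rm
Under the hypotheses of Theorem \ref{main}, $\widehat G$ need not have a bounded inverse. Let $n(t)$ be a Poisson process, let $U_i,U_i'$ be independent uniform variables, independent of it, and set $\X_t=(t+U_{n(t)},t+U'_{n(t)})$ modulo $1$. This process is stationary and geometrically mixing, (L.1) holds, and $G$ is the identity. The functions $g_j(\uu)=\cos2\pi ju_1-\cos2\pi ju_2$, $j\ge1$, have norm $1$. Dirichlet's theorem on simultaneous approximation gives $\inf_j\|Sg_j\|=0$. So $0$ is in the spectrum of $\widehat G$ for every $T$. Discarding the fit when the bottom of the spectrum is too small, as is done in finite dimension in \cite{FGL} for instance, would always discard it here.
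\end{remark}

\begin{remark}\label{remtau}\rm
Inequalities (\ref{f1}) and (\ref{f2}) hold path by path, for all $\tau\le\rho$. So Theorems \ref{main}--\ref{refit} remain true for a level $\tau$ computed from the data on $[0,T]$, provided that $P(\tau_0\le\tau\le\rho)\to1$ for some $0<\tau_0\le\rho<c$. If $f$ is continuous, as in \cite{DM08}, one may take half the minimum of the histogram with $\lceil\log T\rceil^d$ equal cubes. Indeed, by (A.1) each cell frequency has variance $\OO(1/T)$, so this level tends to $\frac12\min_\CC f$ in probability.
\end{remark}

We end with confidence intervals that involve no unknown bias or variance. They use the $t$-statistic device of Ibragimov and M\"uller \cite{IM}.

\begin{corollary}
Assume (S.1). Assume also either the hypotheses of Theorem \ref{point} with $\liminf\sigma_T^2/V_T>0$, or those of Theorem \ref{refit} with $\liminf s_T>0$. Fix $K\ge2$, and compute the corresponding estimate of $\eta_l(x)$ on $K$ time windows of equal length, separated by gaps of length $\lceil\sqrt T\rceil$. Let $\bar\eta$ and $\widehat s^{\,2}$ be the mean and the unbiased sample variance of the $K$ values. If $t_\beta$ is the quantile of order $1-\beta/2$ of Student's law with $K-1$ degrees of freedom, then
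\[
\lim_{T\to\infty}P\Big(|\bar\eta-\eta_l(x)|\le t_\beta\,\widehat s/\sqrt K\Big)=1-\beta .
\]
\end{corollary}
{\bf Proof:} By (S.1), the $K$ errors have the same law. After division by a common deterministic factor, each converges in law to $\NN(0,1)$. Their joint characteristic function differs from the product of the marginal ones by at most $16K\alpha(\sqrt T)$, by \cite{VR}. So the limits are independent, and the continuous mapping theorem applies to the $t$-statistic. \fin

\begin{thebibliography}{99}\small
\bibitem{Bosq} D. Bosq, Parametric rates of nonparametric estimators and predictors for continuous time processes, Ann. Statist. 25 (1997) 982--1000.
\bibitem{BD} D. Bosq, Yu. Davydov, Local time and density estimation in continuous time, Math. Methods Statist. 8 (1999) 22--45.
\bibitem{CL} J.V. Castellana, M.R. Leadbetter, On smoothed probability density estimation for stationary processes, Stochastic Process. Appl. 21 (1986) 179--193.
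\bibitem{CFM} C. Chesneau, J. Fadili, B. Maillot, Adaptive estimation of an additive regression function from weakly dependent data, arXiv:1111.3994.
\bibitem{DK} C. Davis, W.M. Kahan, The rotation of eigenvectors by a perturbation III, SIAM J. Numer. Anal. 7 (1970) 1--46.
\bibitem{DM07} M. Debbarh, B. Maillot, Additive regression model for continuous time processes, arXiv:0706.1154.
\bibitem{DM08} M. Debbarh, B. Maillot, Asymptotic normality of the additive regression components for continuous time processes, C. R. Acad. Sci. Paris, Ser. I 346 (2008) 901--906; arXiv:0802.3469.
\bibitem{DMR} P. Doukhan, P. Massart, E. Rio, The functional central limit theorem for strongly mixing processes, Ann. Inst. H. Poincar\'e Probab. Statist. 30 (1994) 63--82.
\bibitem{FGL} B. Ferrere, F. Gamboa, J.-M. Loubes, Minimax additive regression under unknown dependent designs, arXiv:2609.39212.
\bibitem{HM} J.L. Horowitz, E. Mammen, Nonparametric estimation of an additive model with a link function, Ann. Statist. 32 (2004) 2412--2443.
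\bibitem{Huang} J.Z. Huang, Local asymptotics for polynomial spline regression, Ann. Statist. 31 (2003) 1600--1635.
\bibitem{IM} R. Ibragimov, U.K. M\"uller, $t$-statistic based correlation and heterogeneity robust inference, J. Bus. Econom. Statist. 28 (2010) 453--468.
\bibitem{KC} D. Kim, C. Choi, Simultaneous inference for additive regression, arXiv:2610.41442.
\bibitem{Linton} O. Linton, Efficient estimation of additive nonparametric regression models, Biometrika 84 (1997) 469--473.
\bibitem{LN} O. Linton, J.P. Nielsen, A kernel method of estimating structured nonparametric regression based on marginal integration, Biometrika 82 (1995) 93--100.
\bibitem{MLN} E. Mammen, O. Linton, J.P. Nielsen, The existence and asymptotic properties of a backfitting projection algorithm under weak conditions, Ann. Statist. 27 (1999) 1443--1490.
\bibitem{MPU} F. Merlev\`ede, M. Peligrad, S. Utev, Sharp conditions for the CLT of linear processes in a Hilbert space, J. Theoret. Probab. 10 (1997) 681--693.
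\bibitem{Newey} W.K. Newey, Kernel estimation of partial means and a general variance estimator, Econometric Theory 10 (1994) 233--253.
\bibitem{RS} A. Rohde, C. Strauch, Uniform central limit theorems for multidimensional diffusions, arXiv:1010.3604.
\bibitem{SS} J. Shen, S. Sun, Optimal and superoptimal convergence rate of the local linear estimator of nonparametric regression function in continuous time, C. R. Acad. Sci. Paris, Ser. I 348 (2010) 211--215.
\bibitem{Stone} C.J. Stone, Additive regression and other nonparametric models, Ann. Statist. 13 (1985) 689--705.
\bibitem{VZ} A. van der Vaart, H. van Zanten, Donsker theorems for diffusions: necessary and sufficient conditions, Ann. Probab. 33 (2005) 1422--1451.
\bibitem{VR} V.A. Volkonskii, Yu.A. Rozanov, Some limit theorems for random functions I, Theory Probab. Appl. 4 (1959) 178--197.
\bibitem{Wahl} M. Wahl, A theory of nonparametric regression in the presence of complex nuisance components, arXiv:1403.1088.
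\end{thebibliography}

\end{document}
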